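# ERROR BOUNDS FOR POSITIVE HANKEL AND BLOCK HANKEL MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a Hermitian block Hankel matrix with $(n+1)\times(n+1)$ blocks of order $m$ has no eigenvalue below $-\varepsilon$. Its worst-case spectral distance to the nonnegative definite block Hankel matrices is determined. For $m\ge2$, this distance is exactly $\varepsilon$ times the least condition number of a positive definite Hankel matrix of order $n+1$, so that it grows roughly like $3.21^n\varepsilon$. For $m=1$, its exact order is only $\sqrt n\,\varepsilon$, and positivity can also be restored by changing each entry by $O(\varepsilon\log n)$. By duality, every nonnegative scalar polynomial has a Gram matrix of moderate size in the monomial basis, whereas a $2\times2$ polynomial matrix may have only exponentially large ones.

**Key words.** positive polynomials, Hankel matrices, error bounds, sums of squares, weighted approximation

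**AMS subject classifications.** 15B05, 41A10, 65F35, 90C22

## 1. Introduction.

This paper deals with Hankel matrices that are nonnegative definite only up to a small error. Genin, Hachez, Nesterov, and Van Dooren [3] extended to polynomial matrices the semidefinite description of nonnegative polynomials given in [8]. On the real line, their dual optimization problem is constrained by a block Hankel inequality $H(Q)\succeq0$. They advise against solving it in this form, because positive definite Hankel matrices are exponentially ill-conditioned. Indeed, if $\kappa_n$ is the least condition number of such a matrix of order $n+1$, Beckermann [2] has shown that

$$\kappa_n\ge\frac{\gamma_0^{\,n}}{16(n+1)},\qquad \gamma_0\approx3.21,\quad n\ge2,\tag{1.1}$$

and that this bound is sharp within a factor $O(n)$.

A numerical method certifies no more than $H(Q)\succeq-\varepsilon I$. It is then natural to ask whether $Q$ must be close to a point that satisfies the constraint exactly. Let $\chi_{n,m}$ be the least number such that, for blocks of order $m$,

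$$H(Q)\succeq-\varepsilon I\quad\Longrightarrow\quad H(Q+R)\succeq0\ \text{ for some }R\text{ with }\|H(R)\|\le\chi_{n,m}\,\varepsilon,$$

where $\|\cdot\|$ is the spectral norm.

For Toeplitz matrices one simply adds $\varepsilon I$. The Hankel counterpart is to add a positive definite Hankel matrix, which gives $\chi_{n,m}\le\kappa_n$. This is the classical error bound under a Slater condition [10], and the same argument serves to bound the coefficients of sums of squares [9]. No better estimate appears to be available, although noisy moment data are projected onto such cones in practice (see, e.g., [1]). The purpose of the paper is to prove that, for $n\ge2$,

$$\sqrt{n-1}\le\chi_{n,1}\le C\sqrt n,\qquad\qquad \chi_{n,m}=\kappa_n\quad(m\ge2),$$

with $C$ an absolute constant. Thus the classical bound is exact in the matrix case and exponentially too large in the scalar case.

In section 2, the question is restated in terms of Gram matrices of least trace.

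In section 3, the matrix case is settled by means of polynomial matrices that have a single Gram matrix.

In section 4, the scalar case is reduced to a majorization problem on an interval. An explicit majorant already bounds the entries of the correction $R$.

In section 5, the sign of an extremal polynomial is shown to have small local averages. This relies on standard tools of weighted approximation, namely, the Mhaskar–Saff functional and Totik's discretization of potentials at centroids [11, 13].

In section 6, the order of $\chi_{n,1}$ is derived. The consequences for the optimization problems of [3] are discussed in section 7.

Throughout, $n\ge2$, and $c$ and $C$ denote positive absolute constants that may change from line to line. The notation $X\asymp Y$ means $cY\le X\le CY$.

## 2. Gram matrices of least trace.

Let $Q=[Q_0,\dots,Q_{2n}]$ and $P(x)=\sum_{k=0}^{2n}P_kx^k$ have Hermitian $m\times m$ coefficients. Set

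$$H(Q)=[Q_{j+l}]_{j,l=0}^n,\qquad \langle Q,P\rangle=\sum_k\operatorname{tr}Q_kP_k .$$

A *Gram matrix* of $P$ is a block matrix $Y=[Y_{j,l}]_{j,l=0}^n\succeq0$ such that $P_k=\sum_{j+l=k}Y_{j,l}$. It satisfies $\langle Q,P\rangle=\operatorname{tr}H(Q)Y$. Factoring $Y$ amounts to writing $P(x)=V(x)^*V(x)$ on $\mathbb R$ with $V$ polynomial, and $\operatorname{tr}Y$ is then the sum of the squared moduli of all the coefficients in $V$.

Let $\mathcal K$ be the cone of those $P$ that are nonnegative definite on $\mathbb R$. By [3, Theorem 4.2 and section 6.1], $P\in\mathcal K$ if and only if $P$ has a Gram matrix, and the dual cone is $\mathcal K^*=\{Q:H(Q)\succeq0\}$. If $P$ is real, the real part of a Gram matrix is again one.

For $P\in\mathcal K$, let $\tau(P)$ be the least trace of a Gram matrix. Since $Q=0$ is strictly feasible below, semidefinite duality yields

$$\tau(P)=\sup\{-\langle Q,P\rangle: H(Q)\succeq-I\}.\tag{2.1}$$

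**LEMMA 2.1.** *Let $\mathcal N$ be a norm on the sequences $Q$, with dual norm $\mathcal N^*$. Every $Q$ with $H(Q)\succeq-I$ lies within $\mathcal N$-distance $\chi$ of $\mathcal K^*$ if and only if $\tau(P)\le\chi\,\mathcal N^*(P)$ for all $P\in\mathcal K$.*

*Proof.* The distance from $Q$ to $\mathcal K^*$ equals $\max\{-\langle Q,P\rangle:P\in\mathcal K,\ \mathcal N^*(P)\le1\}$. Take the supremum over $Q$ and use (2.1). ∎

Denoting by $\|P\|_*$ the norm dual to $\|H(Q)\|$, one obtains

$$\chi_{n,m}=\sup_{0\ne P\in\mathcal K}\ \tau(P)/\|P\|_*.\tag{2.2}$$

For scalar polynomials, $\|\cdot\|_p$ stands for the $L^p$ norm on the unit circle with normalized measure. For real $P$ of degree at most $2n$ and real $u,v$ of degree at most $n$, one has

$$\|P\|_1\le\|P\|_*,\qquad\|uv\|_*\le\|u\|_2\|v\|_2 .\tag{2.3}$$

The second inequality follows from $\langle Q,uv\rangle=u^TH(Q)v$. For the first, let $Q_k$ be the mean of $z^k\overline{P(z)}/|P(z)|$ over the circle. These numbers are real, $\|H(Q)\|\le1$, and $\langle Q,P\rangle=\|P\|_1$.

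## 3. The matrix case.

The following theorem of McCullough [6, Theorem 0.4 of the revised version] will be used. Let $P$ be a scalar polynomial of degree $2n$, positive on $\mathbb R$, and let $G=\sum G_kx^k$ satisfy $|G|^2=P$ on $\mathbb R$ and have all its zeros in the lower half-plane. Then every Gram matrix $Y$ of $P$ satisfies $Y_{k,k}\le|G_k|^2$ for all $k$. In particular,

$$\operatorname{tr}Y\le\|G\|_2^2.\tag{3.1}$$

It turns out that a second row and column suffice to force this worst factor.

**THEOREM 3.1.** *For every $m\ge2$, one has $\chi_{n,m}=\kappa_n$.*

*Proof.* Let $H_0$ be a scalar Hankel matrix with $I\preceq H_0\preceq\kappa_nI$. The correction $H(R)=\varepsilon H_0\otimes I_m$ shows that $\chi_{n,m}\le\kappa_n$.

Conversely, let $Y\succ0$ be of order $n+1$, let $P$ be the scalar polynomial with Gram matrix $Y$, and let $G$ be as above. Write $G=A+iB$ with real $A,B$. A common zero of $A$ and $B$ would be a zero of $G$ together with its conjugate, which is impossible. Hence there are real polynomials $\tilde A,\tilde B$ of degree at most $n$ with $A\tilde B-B\tilde A=1$. For $\eta>0$, set

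$$V_\eta=\begin{bmatrix}A&\eta\tilde A\\ B&\eta\tilde B\end{bmatrix},\qquad P_\eta=V_\eta^TV_\eta .$$

Suppose that $P_\eta=V^*V$ on $\mathbb R$. Since $\det V_\eta=\eta$, the matrix $VV_\eta^{-1}$ is polynomial. It is isometric on $\mathbb R$, hence bounded, hence constant. Therefore $P_\eta$ has only one Gram matrix, and $\tau(P_\eta)\ge\|G\|_2^2$. If $m>2$, border $P_\eta$ with zeros.

As $\eta\to0$, $P_\eta$ tends to $\operatorname{diag}(P,0)$, whose norm $\|\cdot\|_*$ is at most $\|P\|_*$. From (2.2) and (3.1), it follows that

$$\operatorname{tr}Y\le\chi_{n,m}\|P\|_*=\chi_{n,m}\max_{H}\operatorname{tr}HY,$$

where $H$ ranges over the real Hankel matrices with $\|H\|\le1$. By continuity, this holds for all $Y\succeq0$. The minimax theorem then provides such an $H$ with $\chi_{n,m}H\succeq I$, so that $\kappa_n\le\chi_{n,m}$. ∎

Since $P_\eta$ is real, the same result holds for real symmetric blocks.

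## 4. The scalar case as a majorization problem.

In sections 4 to 6, $m=1$. Set

$$\mathcal E=\{y\in\mathbb R:|y|\ge1\},\qquad d\mu=\frac{dy}{\pi\sqrt{1-y^2}}\ \text{ on }(-1,1).$$

A real polynomial $K$ is said to *dominate* a function $F\ge0$ if

$$K\ge F\ \text{ on }[-1,1],\qquad |K|\le F\ \text{ on }\mathcal E .$$

### 4.1. Reduction.

For $P\in\mathcal K$, define a polynomial $D$ of degree at most $2n$ by

$$D(y)=P(x)P(1/x),\qquad y=(x+1/x)/2.$$

Real values of $y$ correspond to real or unimodular $x$. Thus $D\ge0$ on $\mathbb R$, and $\int\sqrt D\,d\mu=\|P\|_1$.

**LEMMA 4.1.** *If $K$ dominates $\sqrt D$, then $\tau(P)\le\int K\,d\mu$.*

*Proof.* The bound on $\mathcal E$ implies $\deg K\le n$. Put $x=(1+u)/(1-u)$, so that $y=(1+u^2)/(1-u^2)$, and define polynomials $p_0,p_1,q$ by

$$(1-u)^{2n}P(x)=p_0(u^2)+up_1(u^2),\qquad (1-u^2)^nK(y)=q(u^2).$$

Then $p_0(t)\ge0$ for $t\ge0$, and $\hat D(t)=p_0^2-tp_1^2$ equals $(1-t)^{2n}D\big(\frac{1+t}{1-t}\big)$. The hypothesis gives

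$$q\ge\hat D^{1/2}\ge|p_0|\quad(t\le0),\qquad |q|\le\hat D^{1/2}\le p_0\quad(t\ge0).$$

In particular $q(0)=p_0(0)$, so that

$$M(t)=\frac12\begin{bmatrix}p_0+q&p_1\\ p_1&(p_0-q)/t\end{bmatrix}$$

is a polynomial matrix. Its diagonal entries and its determinant $(\hat D-q^2)/(4t)$ are nonnegative on $\mathbb R$. By section 2, $M=\sum_l v_lv_l^T$ for some real polynomial vectors $v_l$.

The polynomials $g_l(u)=[1,\ u]\,v_l(u^2)$ satisfy

$$\sum_l g_l(u)^2=(1-u)^{2n}P(x),\qquad \sum_l g_l(u)g_l(-u)=q(u^2).$$

The first identity forces $\deg g_l\le n$, whence $g_l(u)=(1-u)^nG_l(x)$ with $G_l$ real of degree at most $n$. One obtains $\sum G_l^2=P$ and $\sum G_l(x)G_l(1/x)=K(y)$. Averaging the last identity over the unit circle gives $\sum\|G_l\|_2^2=\int K\,d\mu$. ∎

For a real polynomial $A$, set

$$\operatorname{cost}(A)=\min\Big\{\int K\,d\mu:\ K\text{ dominates }|A|\Big\}.$$

The set of such $K$ is compact, and section 4.2 shows that it is nonempty. Write $D=|E|^2$ on $\mathbb R$, with $E$ a complex polynomial of degree at most $n$, and let $A_\alpha=\operatorname{Re}(e^{i\alpha}E)$.

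**LEMMA 4.2.** *Let $\mathcal N$ be a norm such that $\operatorname{cost}(A)\le\mathcal N(A)$ whenever $\deg A\le n$. Then $\tau(P)\le\frac14\int_0^{2\pi}\mathcal N(A_\alpha)\,d\alpha$.*

*Proof.* On the whole real line, $\sqrt D=\frac14\int_0^{2\pi}|A_\alpha|\,d\alpha$. A Riemann sum of this integral is dominated by the corresponding sum of optimal polynomials for the $A_\alpha$. The latter sums have degree at most $n$ and are uniformly bounded on $[1,2]$. A subsequence therefore converges to a polynomial dominating $\sqrt D$, and Lemma 4.1 applies. ∎

### 4.2. An explicit majorant.

Let $A\ne0$ and $s=\operatorname{sgn}A$. For $|z|<1$, define

$$f(z)=\exp\Big(\frac i4\int_0^{2\pi}\frac{e^{i\theta}+z}{e^{i\theta}-z}\,s(\cos\theta)\,d\theta\Big),\qquad\Phi=\frac{f-1/f}{2i}.$$

Then $\operatorname{Re}f\ge0$ in the disk, $|f|=1$ for real $z$, and $f=is|f|$ on the circle. Carrying out the integration shows that $f$ is rational, with simple zeros and poles alternating at the jumps of $s(\cos\theta)$.

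The function $\Phi$ is real on the real axis and on the circle, so it is a rational function of $y=(z+1/z)/2$. Its only poles are simple ones at the sign changes of $A$ in $(-1,1)$. Moreover,

$$\Phi=\tfrac12s\,(|f|+|f|^{-1})\ \text{ on }(-1,1),\qquad|\Phi|\le1\ \text{ on }\mathcal E.$$

Hence $A\Phi$ *is a polynomial that dominates* $|A|$.

When $f$ is regarded as a function of $\zeta=(z+1/z)/2$ in the upper half-plane, its definition reads

$$\log f(\zeta)=\frac12\int_{-1}^1\frac{\sqrt{1-\zeta^2}}{\sqrt{1-t^2}}\,\frac{s(t)}{t-\zeta}\,dt.\tag{4.1}$$

**THEOREM 4.3.** *Let $m=1$ and $H(Q)\succeq-\varepsilon I$. There exist $R$ and $R'$ such that $H(Q+R)\succeq0$, $H(Q+R')\succeq0$, and*

$$\frac1{2n+1}\sum_{k=0}^{2n}R_k^2\le\varepsilon^2,\qquad\max_k|R'_k|\le C\varepsilon\log n.$$

*Proof.* Write $A(y)=\sum_{|k|\le n}a_kz^k$, where $a_{-k}=a_k$, and $\Phi=\sum_{k\ge0}\Phi_kz^k$. The integral $\int A\Phi\,d\mu$ is the constant term of the Laurent polynomial $A\Phi$, namely, $\sum_{k\ge0}a_k\Phi_k$.

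Both $f$ and $1/f$ have nonnegative real part and modulus one at the origin. By the Herglotz representation, $|\Phi_0|\le1$ and $\Phi_k=2\int e^{-ik\theta}d\nu$ for $k\ge1$, where $\nu$ has total variation at most one. Consequently,

$$\operatorname{cost}(A)\le|a_0|+2\Big\|\sum_{k=1}^na_kz^k\Big\|_\infty .$$

The right-hand side is at most $\sum_{|k|\le n}|a_k|$. By the estimate of the Lebesgue constants, it is also at most $C\log n\,\max_{[-1,1]}|A|$. With $E(y)=\sum_{|k|\le n}E_kz^k$, Lemma 4.2 now gives

$$\tau(P)\le\sum_k|E_k|\le\sqrt{2n+1}\,\|P\|_2,\qquad \tau(P)\le C\log n\,\|P\|_\infty.\tag{4.2}$$

Since $\|P\|_\infty\le\sum|P_k|$, both assertions follow from Lemma 2.1. ∎

### 4.3. Extremal polynomials.

Theorem 4.3 implies $\chi_{n,1}\le2n+1$. To reach the correct order, the majorant $A\Phi$ will be used only for polynomials $A$ satisfying an optimality condition.

Any nonzero real polynomial can be written $A=WB$, where $W$ is positive on $(-1,1)$ and has all its zeros in $\mathcal E$, while $B$ has none there. Let $d=\deg B$ and $\mathcal L=\{1,\ 1-y,\ 1+y,\ 1-y^2\}$.

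**LEMMA 4.4.** *For every nonzero $A_0$ of degree at most $n$, there exist $A=WB$ of degree at most $n$ with $\int|A|\,d\mu=1$, a number $\lambda$ with*

$$1\le\frac{\operatorname{cost}(A_0)}{\int|A_0|\,d\mu}\le\lambda\le\operatorname{cost}(A),$$

*and $e_+,e_-\in\mathcal L$ such that $s=\operatorname{sgn}A$ satisfies*

$$\pm\int s\,e_\pm Wh^2\,d\mu\le\frac1\lambda\int e_\pm Wh^2\,d\mu\tag{4.3}$$

*for all real polynomials $h$ with $2\deg h+2\le d$.*

*Proof.* Let $\mathcal C(A_0)$ consist of the polynomials $A'$ for which $A'/A_0$ is nonnegative and bounded on $\mathcal E$. This is a closed convex cone with $A_0$ in its relative interior. On it, $|A'+A''|=|A'|+|A''|$ throughout $\mathcal E$, so the cost is sublinear. Hence there is a linear form $\Lambda$ with $\Lambda\le\operatorname{cost}$ on $\mathcal C(A_0)$ and equality at $A_0$.

Let $A$ maximize $\Lambda$ over the elements of $\mathcal C(A_0)$ with $\int|A|\,d\mu=1$, and put $\lambda=\Lambda(A)$. The stated bounds on $\lambda$ are immediate.

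If $A'\in\mathcal C(A)\subset\mathcal C(A_0)$, then $A+\eta A'\in\mathcal C(A_0)$ for small $\eta$ of either sign. The function $\lambda\int|A+\eta A'|\,d\mu-\Lambda(A+\eta A')$ is then minimal at $\eta=0$. Differentiation gives

$$\lambda\int sA'\,d\mu=\Lambda(A')\le\operatorname{cost}(A').$$

The elements of $\mathcal L$ realize all four sign patterns on the two half-lines of $\mathcal E$. Choose $e_\pm$ so that $e_+$ and $-e_-$ have the pattern of $B$. Then $A'=\pm e_\pm Wh^2$ lies in $\mathcal C(A)$, and $|A'|$ is dominated by $e_\pm Wh^2$. This yields (4.3). ∎

From now on, $A$, $W$, $d$, $s$, and $\lambda$ are as in Lemma 4.4. It remains to prove that $\lambda\le C\sqrt n$.

## 5. Oscillation of the extremal sign.

### 5.1. Equilibrium density.

Write $w=\sqrt W=\mathrm{const}\cdot\prod_j|y-t_j|^{\nu_j}$ on $(-1,1)$, and continue $w$ analytically to $\mathbb C\setminus\mathcal E$. The points $\pm1$ are counted among the $t_j\in\mathcal E$, with $\nu_j=0$ if need be. Set

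$$p=\lfloor d/2\rfloor+1,\qquad N=p+\sum_j\nu_j\le n.$$

For $a<b$, let $S(\zeta)=\sqrt{(\zeta-a)(\zeta-b)}$, with $S(\zeta)\sim\zeta$ at infinity.

**LEMMA 5.1.** *There exist $-1\le a<b\le1$ and $\gamma_j\ge0$ such that the functions*

$$\Gamma(\zeta)=\sum_j\frac{\gamma_j\operatorname{sgn}t_j}{t_j-\zeta},\qquad\rho(t)=\frac1\pi\sqrt{(t-a)(b-t)}\;\Gamma(t)$$

*satisfy $\int_a^b\rho=p$, $\ 0<\Gamma(y)\le N/(1-y^2)$ on $(-1,1)$, and*

$$\int_a^b\frac{\rho(t)\,dt}{\zeta-t}+\sum_j\frac{\nu_j}{\zeta-t_j}=-S(\zeta)\Gamma(\zeta).\tag{5.1}$$

*Proof.* Maximize the Mhaskar–Saff functional

$$p\log(b-a)+\sum_j\nu_j\log\Big(\Big|t_j-\frac{a+b}2\Big|+|S(t_j)|\Big)$$

over $-1\le a<b\le1$. The square root has infinite slope at zero, so an endpoint can coincide with $t_j=\pm1$ only if $\nu_j=0$. In that case, let $\gamma_j$ be the Lagrange multiplier of the active constraint. Otherwise let $\gamma_j=\nu_j/|S(t_j)|$. The optimality conditions for translating and dilating $[a,b]$ reduce to

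$$\sum_j\gamma_j\operatorname{sgn}t_j=0,\qquad\sum_j\gamma_j|t_j|=N.$$

The $\gamma_j$ on each half-line thus sum to at most $N/2$, which gives the bound on $\Gamma$. Furthermore, $-S\Gamma\sim N/\zeta$ at infinity, its residue at $t_j\notin\{a,b\}$ is $\nu_j$, and its boundary values on $(a,b)$ are $\mp i\pi\rho$. Cauchy's formula gives (5.1) and the mass of $\rho$. ∎

Define

$$g(\zeta)=\int_a^b\log(\zeta-t)\rho(t)\,dt,\qquad U=\log|w|+\operatorname{Re}g.$$

By (5.1), $U$ is locally the real part of a primitive of $-S\Gamma$. After transferring a positive constant from $W$ to $B$, one therefore has

$$U=0\ \text{ on }[a,b],\qquad U\le0\ \text{ on }(-1,1).$$

The function $U$ is continuous off $\mathcal E$. Up to a constant it is the logarithmic integral of a positive measure on $\mathbb R$, so $U(y+iv)$ is even in $v$ and increases with $|v|$. Three further properties will be needed.

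(a) If $|\zeta-y|\le(1-|y|)/2$, then $|\Gamma(\zeta)|\asymp\Gamma(y)$ and $|\arg\Gamma(\zeta)|\le\pi/6$. Indeed, each positive term of $\Gamma(y)$ is multiplied by a factor $1/(1+u)$ with $|u|\le1/2$.

(b) Let $x\in(a,b)$ and $\delta(x)=\min(x-a,b-x)$. If $|y-x|$ and $|v|$ are at most $\delta(x)/5$, then $\rho(y)\asymp\rho(x)$ and $U(y+iv)\ge c\rho(x)|v|$. This follows from (a) and from $\partial_vU\ge\int v\rho(t)((y-t)^2+v^2)^{-1}dt$ for $v>0$.

(c) For intervals $J'\subset J\subset[a,b]$,

$$c\Big(\frac{|J'|}{|J|}\Big)^{C}\le\frac{\int_{J'}\rho}{\int_J\rho}\le C\Big(\frac{|J'|}{|J|}\Big)^{c}.$$

To see this, note that each function $(t-a)(b-t)/|t_j-t|$ is concave on $[a,b]$. Thus $\rho$ is the arcsine density of $[a,b]$ times a nonnegative concave function. The maximum of the latter on $3J\cap[a,b]$ is at most $C$ times its minimum on the middle half of $J$. Hence $\rho$ is doubling with an absolute constant, and (c) is the usual consequence of doubling.

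### 5.2. Discretization.

Divide $[a,b]$ into consecutive cells $\Delta_1,\dots,\Delta_p$ of $\rho$-mass one, with centroids $\xi_j=\int_{\Delta_j}t\rho(t)\,dt$. By (c), the distance from $\xi_j$ to the ends of $\Delta_j$ is at least $c|\Delta_j|$. Set $\omega(\zeta)=\prod_j(\zeta-\xi_j)$.

**LEMMA 5.2.** *If $\Delta_l$ is a cell nearest to $\zeta\notin\mathcal E$, then*

$$|w(\zeta)\omega(\zeta)|\asymp e^{U(\zeta)}\,\frac{|\zeta-\xi_l|}{|\zeta-\xi_l|+|\Delta_l|}.$$

*Proof.* One has $\log|w\omega|-U=\sum_j\eta_j$, where

$$\eta_j=\log|\zeta-\xi_j|-\int_{\Delta_j}\log|\zeta-t|\,\rho(t)\,dt.$$

Put $L_k=|\Delta_{l+1}|+\dots+|\Delta_{l+k}|$. Property (c) gives $|\Delta_{l+k}|\le Ck^{-c}L_k$, and $L_{k'}\le CL_k$ for $k'\le2k$. For $k\ge2$, the distance from $\zeta$ to $\Delta_{l+k}$ is at least $L_{k-1}\ge cL_k$. The linear term of the Taylor expansion at the centroid integrates to zero, so

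$$|\eta_{l+k}|\le C|\Delta_{l+k}|^2/L_k^2\le Ck^{-c}|\Delta_{l+k}|/L_k.$$

The indices $2^q<k\le2^{q+1}$ thus contribute $O(2^{-cq})$, and the total is $O(1)$. The cells to the left are treated likewise.

For $|j-l|\le1$, the upper bound in (c) shows that the integral in $\eta_j$ equals $\log(|\zeta-\xi_j|+|\Delta_j|)+O(1)$. For $j=l\pm1$, one has $|\zeta-\xi_j|\ge c|\Delta_j|$, and hence $\eta_j=O(1)$. The term $\eta_l$ gives the stated factor. ∎

### 5.3. Local averages.

**LEMMA 5.3.** *Let $x\in(a,b)$ and $0<r\le\delta(x)/20$. Let $\psi$ be a real $C^3$ function supported in $[x-r,x+r]$, with $|\psi^{(k)}|\le r^{-k}$ for $k\le3$. Then*

$$\Big|\int s\psi\,dy\Big|\le Cr\Big(\frac1\lambda+\frac1{r\rho(x)}\Big).$$

*Proof.* One may assume that $M=r\rho(x)$ exceeds a large absolute constant, since the claim is trivial otherwise. By (b), the cells meeting $[x-3r,x+3r]$ then have length $\asymp r/M$. Let $\xi$ be the centroid of a cell containing $x$, and put

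$$\omega_1(\zeta)=\frac{r\,\omega(\zeta)}{\zeta-\xi},\qquad T=w\omega_1,\qquad\vartheta(y)=\Big(1+\frac{|y-x|}r\Big)^{-1}.$$

Lemma 5.2 and $U\le0$ give $|T|\le CM\vartheta$ on $(-1,1)$. On the rectangle $|y-x|\le2r$, $|v|\le r$, Lemma 5.2 and (b) give

$$|T(y+iv)|\ge c\,e^{cM|v|/r}\min(1,M|v|/r)\ge c\,(Mv/r)^2.$$

Let $\varphi$ be real and supported in $[x-2r,x+2r]$, with $|\varphi^{(k)}|\le Cr^{-k}$ for $k\le3$. Fix a smooth cutoff $\beta$ that is supported in $[-1,1]$ and equals one on $[-\frac12,\frac12]$. The almost analytic extension

$$\tilde\varphi(y+iv)=\big(\varphi(y)+iv\varphi'(y)-\tfrac12v^2\varphi''(y)\big)\beta(v/r)$$

is supported in the rectangle and satisfies $|\bar\partial\tilde\varphi|\le Cv^2/r^3$. Thus $|\bar\partial\tilde\varphi/T|\le C/(rM^2)$. Integrating with respect to area, define

$$h(y)=-\frac1\pi\iint\frac{\bar\partial\tilde\varphi(\zeta)}{T(\zeta)}\;\frac{\omega_1(\zeta)-\omega_1(y)}{\zeta-y}.$$

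This polynomial has degree at most $p-2$, so that $2\deg h+2\le d$. The Cauchy–Pompeiu formula for $\tilde\varphi/w$ yields

$$w(y)h(y)-\varphi(y)=\frac{T(y)}\pi\iint\frac{\bar\partial\tilde\varphi(\zeta)}{T(\zeta)(\zeta-y)},\qquad -1<y<1.$$

The integral of $1/|\zeta-y|$ over the rectangle is at most $Cr\vartheta(y)$. Hence $|wh-\varphi|\le C\vartheta^2/M$. Replacing $h$ by its real part, one obtains $|Wh^2-\varphi^2|\le C\vartheta^2/M$.

The weights $\sigma_\pm=e_\pm/\sqrt{1-y^2}$ are products of powers of $1-y$ and $1+y$ with exponents $\frac12$ or $-\frac12$. Since $20r\le1-|x|$, they satisfy $\int_{-1}^1\vartheta^2\sigma_\pm\,dy\le Cr\sigma_\pm(x)$. Inequality (4.3) therefore implies

$$\pm\int s\varphi^2\sigma_\pm\,dy\le Cr\sigma_\pm(x)\,(\lambda^{-1}+M^{-1}).$$

Finally, write $\psi=\psi_+^2-\psi_-^2$ with $\psi_\pm=\frac12\big(\beta(\frac{y-x}{2r})\pm\psi\big)$. Apply the last inequality to $\varphi=\psi_\pm\sqrt{\sigma_\pm(x)/\sigma_\pm}$ and add the two results. The same argument applies to $-\psi$. ∎

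## 6. The scalar error bound.

Let $f$ and $\Phi$ be the functions of section 4.2 associated with $A$. The cancellation in Lemma 5.3 limits their size.

**LEMMA 6.1.** *Assume $\lambda\ge\sqrt n$. If $\zeta=y+iv$ satisfies $0<v\le(1-|y|)/20$ and $U(\zeta)\ge1$, then $|f(\zeta)|^{\pm1}\le C\sqrt n$.*

*Proof.* Suppose first that $y>b+2v$. The segment from $b$ to $\zeta$ then has direction $e^{i\phi}$ with $0<\phi<\pi/6$. Along it, $0\le\arg S\le\phi$, and $|\arg\Gamma|\le\pi/6$ by (a). The derivative $-\operatorname{Re}(e^{i\phi}S\Gamma)$ of $U$ along the segment is thus nonpositive, which contradicts $U(\zeta)\ge1$. The case $y<a-2v$ is excluded likewise.

The point $x$ of $[a,b]$ nearest to $y$ therefore satisfies $|x-y|\le2v$. Put

$$\ell=1-|x|\ge18v,\qquad d_-=x-a+v,\qquad d_+=b-x+v.$$

Integrating $|S\Gamma|$ from $x$ to $\zeta$ gives

$$v\,\Gamma(x)\sqrt{d_-d_+}\ge c.\tag{6.1}$$

Since $\Gamma(x)\le n/\ell$ and $d_\pm\le3$, it follows that

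$$v\sqrt{d_-d_+}\ge c\ell/n,\qquad v\ge c\ell/n.\tag{6.2}$$

In (4.1), the ranges $|t-x|\le v$ and $|t-x|\ge\ell/2$ contribute $O(1)$. In the remaining range, the kernel equals $1/(t-x)+O(v/(t-x)^2+1/\ell)$. Hence

$$2\log|f(\zeta)|=\int_v^{\ell/2}s(x+u)\frac{du}u-\int_v^{\ell/2}s(x-u)\frac{du}u+O(1).$$

Consider the first integral, and let $u_+=\min(\ell,d_+)/4$. For $v\le u\le u_+$, one has $\delta(x+u)\ge u$ and, by (a) and (6.1),

$$\rho(x+u)\ge c\,\Gamma(x)\sqrt{d_-d_+}\ge c/v.$$

Apart from two end pieces of bounded logarithmic length, split $[v,u_+]$ by a smooth partition of unity subordinate to intervals $[u-u/20,\,u+u/20]$ whose centers form a geometric progression. By Lemma 5.3, the piece centered at $u$ contributes $O(\lambda^{-1}+v/u)$. The sum is $O(1+\lambda^{-1}\log(\ell/v))$, which is $O(1)$ by (6.2) and the assumption on $\lambda$.

The range $u\ge\max(v,u_+)$ contributes at most $\log^+(\ell/d_+)+\log2$ in absolute value. Treating the second integral in the same way, one finds

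$$|f(\zeta)|^{\pm2}\le C\max(1,\ell/d_-)\max(1,\ell/d_+).$$

Since $d_\pm\ge v$, (6.2) gives $\ell/d_\pm\le Cn$ and $d_-d_+\ge c\ell/n\ge c\ell^2/n$. The right-hand side is therefore at most $Cn$ in all cases. ∎

Call a dyadic subinterval $J$ of $(-1,1)$ *admissible* if $|J|\le\operatorname{dist}(J,\mathcal E)/100$ and $U\le1$ on the rectangle $3J\times[-|J|,|J|]$. Since $U$ is continuous and nonpositive on $(-1,1)$, the maximal admissible intervals form a partition $\mathcal J$ of $(-1,1)$. The next two lemmas show that $\Phi$ is large only on a small part of each of them, and that weighted polynomials cannot concentrate on such parts.

**LEMMA 6.2.** *Assume $\lambda\ge\sqrt n$. For $J\in\mathcal J$ and $t>0$, the set $X_t=\{y\in(-1,1):|\Phi(y)|>t\}$ satisfies $|X_t\cap J|\le C|J|\sqrt n/t$.*

*Proof.* Let $\zeta_J$ be the point at height $|J|$ above the center of $J$. The parent of $J$ is not admissible.

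If the parent violates the length condition, then $|J|\asymp\operatorname{dist}(J,\mathcal E)$, and (4.1) directly gives $\log|f(\zeta_J)|=O(1)$. Otherwise $U>1$ somewhere on the rectangle of the parent, and hence, by monotonicity, at a point of its top side. Lemma 6.1 applies at that point, which is at bounded hyperbolic distance from $\zeta_J$. As $\operatorname{Re}f\ge0$, the Schwarz–Pick lemma transfers the bound to $\zeta_J$. In both cases, $|f(\zeta_J)|^{\pm1}\le C\sqrt n$.

For $F=f$ or $1/f$, the bounded harmonic function $\operatorname{Re}\,F/(F+t)$ is nonnegative in the upper half-plane. It is at least $\frac12$ where $|F|\ge t$, and at most $C\sqrt n/t$ at $\zeta_J$. The Poisson formula gives $|\{y\in J:|F|\ge t\}|\le C|J|\sqrt n/t$. It remains to note that $|\Phi|\le\max(|f|,1/|f|)$. ∎

**LEMMA 6.3.** *For $e\in\mathcal L$ and a real polynomial $h$ of degree less than $p$,*

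$$\sum_{J\in\mathcal J}\Big(\sup_JWh^2\Big)\int_Je\,d\mu\le C\int eWh^2\,d\mu.$$

*Proof.* Since $\rho$ has integer mass $p$, the function $\Psi=he^{-g}$ is single-valued and analytic off $[a,b]$. It is bounded, vanishes at infinity, and satisfies $|wh|=|\Psi|e^U$. It is therefore the Cauchy integral of its jump $\phi$ across $[a,b]$, where $|\phi|\le2|wh|$.

Let $\mathcal H$ be the Hilbert transform and $\mathcal M$ the Hardy–Littlewood maximal operator. In each half-plane, $\Psi$ is the Poisson integral of its boundary values, so that

$$|\Psi(y+iv)|\le\Psi^*(y):=\mathcal M(|\phi|+|\mathcal H\phi|)(y).$$

On the rectangle of $J\in\mathcal J$, the function $wh$ is analytic and $U\le1$. The mean value inequality gives

$$\sup_J|wh|\le\frac C{|J|}\int_{3J}\Psi^*\,dy\le C\inf_J\mathcal M\Psi^*.$$

The weight $\sigma$ equal to $|e|/\sqrt{|1-y^2|}$ on $[-2,2]$ and to one elsewhere satisfies Muckenhoupt's condition $A_2$. Both $\mathcal M$ and $\mathcal H$ are therefore bounded on $L^2(\sigma)$ [4, 7]. The sum in the statement is thus at most $C\int(\mathcal M\Psi^*)^2\sigma\,dy\le C\int_a^b|\phi|^2\sigma\,dy$, as required. ∎

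The scalar result can now be stated.

**THEOREM 6.4.** *Every real polynomial $P$ of degree at most $2n$ that is nonnegative on $\mathbb R$ is a sum of squares $\sum_lG_l^2$ of real polynomials with*

$$\sum_l\|G_l\|_2^2\le C\sqrt n\,\|P\|_1.$$

*Moreover, $\sqrt{n-1}\le\chi_{n,1}\le C\sqrt n$.*

*Proof.* Let us show that $\lambda\le C\sqrt n$; one may assume $\lambda\ge\sqrt n$. The majorant $K=A\Phi$ equals $W\cdot B\Phi$, where $B\Phi$ is a polynomial of degree at most $d$ that is nonnegative on $[-1,1]$. By the theorem of Lukács [12, Theorem 1.21.1], $B\Phi=e_1h_1^2+e_2h_2^2$ with $e_1,e_2\in\mathcal L$ and $\deg h_j\le d/2<p$.

The density of $e_j\,d\mu$ varies by a bounded factor on each $J\in\mathcal J$. Lemmas 6.2 and 6.3 therefore give

$$\int_{X_t}K\,d\mu\le\frac{C_0\sqrt n}t\int K\,d\mu$$

with $C_0$ absolute. Choose $t=2C_0\sqrt n$. Since $K\le t|A|$ off $X_t$,

$$\lambda\le\operatorname{cost}(A)\le\int K\,d\mu\le2t\int|A|\,d\mu=4C_0\sqrt n.$$

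By Lemma 4.4, $\operatorname{cost}(A_0)\le C\sqrt n\int|A_0|\,d\mu$ for all $A_0$ of degree at most $n$. Lemma 4.2 then yields $\tau(P)\le C\sqrt n\,\|P\|_1$. This is the first assertion, and $\chi_{n,1}\le C\sqrt n$ follows from (2.2) and (2.3).

For the lower bound, take $k=\lfloor n/2\rfloor-1$, $u=(1-x^2)^k$, and $P=(1+x^2)u^2$. In any representation $P=\sum|G_l|^2$, each $G_l$ is divisible by $u$. Thus $G_l=(\alpha_l+\beta_lx)u$ with $\sum|\alpha_l|^2=\sum|\beta_l|^2=1$. As $u$ and $xu$ are orthogonal, $\tau(P)=2\|u\|_2^2$. On the other hand,

$$\|u\|_2^2=\binom{2k}k,\qquad\|(1+x^2)u\|_2^2=4\binom{2k}k-\binom{2k+2}{k+1}=\frac2{k+1}\|u\|_2^2 .$$

By (2.3), $\tau(P)/\|P\|_*\ge\sqrt{2k+2}\ge\sqrt{n-1}$. ∎

## 7. Computational aspects.

Consider the real line problem of [3, section 6.1] and its dual,

$$\min_{P\in\mathcal K}\{\langle Q^0,P\rangle:\langle Q^l,P\rangle=b_l,\ l=1,\dots,q\},\qquad\max_u\Big\{b^Tu:H\Big(Q^0-\sum_{l=1}^qu_lQ^l\Big)\succeq0\Big\}.$$

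Suppose that a computed point $u$ satisfies the dual constraint only up to $-\varepsilon I$. By (2.1), every primal feasible $P$ satisfies

$$b^Tu\le\langle Q^0,P\rangle+\varepsilon\,\tau(P).\tag{7.1}$$

For $m=1$, (4.2) bounds the last term by $C\varepsilon\log n\,\|P\|_\infty$. By Theorem 4.3, $u$ is also exactly feasible for a problem whose cost coefficients differ from the given ones by $O(\varepsilon\log n)$. A small residual thus means a small backward error in the data.

For $m\ge2$, no such guarantee exists. Choose constraints that fix $P$ at a near maximizer in (2.2), so that $Q^0-\sum u_lQ^l$ ranges over all sequences. By (2.1) and Theorem 3.1, the value $b^Tu$ can then exceed the true optimum by an amount arbitrarily close to $\varepsilon\kappa_n\|P\|_*$.

In the Chebyshev formulation of [3, section 8], the space of dual matrices contains $\operatorname{diag}(2I_m,I_m,\dots,I_m)$. When residual and correction are both measured in that basis, the error constant is therefore at most $2$ for every $m$. As regards this constant, the change of basis gains a factor of order $\sqrt n$ for scalar polynomials and an exponential factor for polynomial matrices.

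## 8. Conclusion.

Nonnegative scalar and matrix polynomials have the same semidefinite description, but the two descriptions respond very differently to small violations of positivity. A scalar polynomial has enough Gram matrices for one of them to be small, and the error constant of the Hankel cone is of order $\sqrt n$. With blocks of order two this freedom can disappear, and the constant is exactly the least condition number $\kappa_n$.

These results concern backward errors and do not bound the sensitivity of an optimal solution. The constant in Theorem 6.4 has not been computed, and it is left open whether the logarithm in Theorem 4.3 is needed. Algorithms for approximation by nonnegative definite Hankel matrices have been studied, e.g., in [5]; the bounds above say how large the optimal correction can be.
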